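# Optimal Detection with a Learned Covariance: High-Dimensional Error Exponents and the Limits of Linear Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best error exponents for detecting a Gaussian mean shift in $\mathbb R^p$ when the covariance is learned from $n$ samples and $p/n\to\gamma$. We characterize the whole trade-off between false alarms and misses, with a converse for arbitrary detectors, and extend it to several classes. The true likelihood ratio is linear. Even so, unless the signal is confined to a single population eigenvalue, linear detectors are optimal only where the two exponents are equal. At a fixed false-alarm level, the optimal rate can exceed that of optimally tuned ridge, and of every other linear detector, by a factor approaching $1/(1-\gamma)$. This factor is sharp for $\gamma<1$, and the gain is unbounded for $\gamma\ge1$.

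## 1 Introduction

Detectors are now often built by fitting a simple rule to the features of a pretrained encoder. The feature dimension is then comparable to the sample size, so the covariance cannot be estimated consistently. Chenchene, Baslamisli and Braca [1] quantified the cost for a Gaussian mean shift with energy of order $p$. They computed the exponential miss rate $R_{\gamma,\lambda}$ of the ridge statistic $\hat s^T(\hat\Sigma+\lambda I)^{-1}x$. They also bounded the errors of $x^T(\hat\Sigma+\lambda I)^{-1}x$, proposed for training sets without signal examples.

The analysis of such plug-in rules goes back to Reed, Mallett and Brennan [2], and ridge discriminants were treated in [3]. Nonlinear eigenvalue shrinkage [4] has since been optimized for matched filters with a uniformly random signal [5], for discriminant analysis [6], for Hotelling's statistic [7], and for regression [8, 9]. Each of these works optimizes within a prescribed family. We ask:

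> *Which error exponents can be reached by any detector at all?*

We find the exact answer, a counterpart of Hoeffding's trade-off [10] for a learned covariance. It is approached by adding a linear and a quadratic spectral statistic. Kelly's test [11] already combines statistics of these two kinds, and Merhav [12] studied correlation-plus-energy detectors when the signal brings extra noise. Here both hypotheses have the same covariance, which raises a second question:

> *How much is lost by using a linear statistic?*

Nothing is lost when the two errors matter equally. At every other operating point there is a strict loss, apart from one degenerate case, and the loss can be nearly the whole exponent.

### 1.1 Problem formulation

**Binary case.** Under $\mathcal H_j$, $j=0,1$, the observation $x$ has law $N_j:=\mathcal N(js,\Sigma)$. The training matrix $\hat X\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,\Sigma)$ columns, $\hat\Sigma:=\hat X\hat X^T/n$, and $p/n\to\gamma\in(0,\infty)$.

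A *detector* is a sequence of measurable functions $\phi(\hat X,s,x)\in[0,1]$, giving the probability of declaring $\mathcal H_1$. Its designer knows the model up to a rotation $(\Sigma,s)\mapsto(O\Sigma O^T,Os)$. Under $\mathbb P$, the rotation $O$ is Haar distributed. Revealing $s$ only strengthens our converses. The detectors we construct also work with the sample mean $\hat s$ and the centered sample covariance, provided a positive fraction of the training data comes from $\mathcal H_1$.

**Large deviations performance.** As in [1], $P_{FA}$ and $P_{MD}$ are conditional on the model and the training set. A pair $(E_0,E_1)$ is *achievable* if, for some detector and $c>0$, all large $p$ and every $O$,
$$P_{FA}\le e^{-pE_0}\quad\text{and}\quad P_{MD}\le e^{-pE_1}$$
outside a set of training samples of probability at most $e^{-cp}$.

### 1.2 Contributions

1. **Exact exponents.** Theorem 3.1 gives the achievable region and Corollary 3.3 its multi-class version. Theorem 4.1 gives the optimal Neyman–Pearson rate, with a strong converse.
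2. **The cost of linearity.** Theorem 2.1 gives the best linear rate in closed form. Theorem 3.2 shows where it is optimal, and Theorem 4.2 gives the sharp worst-case loss.

### 1.3 Assumptions and definitions

Let $(\xi_i,v_i)$ be the eigenpairs of $\Sigma$. The following is assumed throughout.

**Assumption 1.**

- **A1)** $aI\preceq\Sigma\preceq bI$ with $a>0$, and the spectral measure of $\Sigma$ converges to $H$.
- **A2)** $p^{-1}\sum_i(v_i^Ts)^2\delta_{\xi_i}$ converges to a finite nonzero measure $\nu\ll H$.
- **A3)** $\max_i\operatorname{dist}(\xi_i,\operatorname{supp}H)\to0$.

A1 and A2 come from [1], and A3 plays the role of its no-outlier assumption. Put $\mathsf{SNR}:=\int\xi^{-1}d\nu$.

**Random matrix theory.** For $\lambda\notin(-\infty,0]$, let $\kappa(\lambda):=1/\varphi(-\lambda)$, where $\varphi$ is the limiting companion Stieltjes transform of $\hat\Sigma$. It satisfies the Silverstein equation [13]
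$$\kappa=\lambda+\gamma\kappa\int\frac{\xi}{\xi+\kappa}\,dH(\xi).\tag{1}$$

We represent the joint limit of $(\Sigma,\hat\Sigma,s)$ on $\mathcal F:=\bigoplus_{k\ge1}L^2(H)^{\otimes k}$. Let $D$ multiply by $\xi$ in the first factor, let $\ell y:=\mathbf 1\otimes y$, and set
$$A:=D^{1/2}(I+\sqrt\gamma\,\ell),\qquad S:=AA^*,\qquad \mathbf s:=\sqrt{d\nu/dH},\qquad \tau(Y):=\langle\mathbf 1,Y\mathbf 1\rangle.$$
By Lemma A.1, $(D,S,\mathbf s,\tau)$ is the limit of $(\Sigma,\hat\Sigma,s/\sqrt p,p^{-1}\operatorname{tr})$. It depends only on $(H,\nu,\gamma)$.

## 2 Linear decision statistics

A statistic $w^Tx$ is governed by its deflection $\hat d:=w^Ts/(w^T\Sigma w)^{1/2}$. Its miss rate at a fixed false-alarm level is $\lim\hat d^2/(2p)$. The Nevanlinna representation defines probability measures $k_\xi$ on $[0,\infty)$ through
$$\int\frac{k_\xi(d\zeta)}{\zeta+\lambda}=\frac1{\xi+\kappa(\lambda)}.$$
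Set $\rho_q:=\int\xi^qk_\xi\,\nu(d\xi)$ for $q=0,1$, and
$$R_{\rm lin}:=\frac12\int\Big(\frac{d\rho_0}{d\rho_1}\Big)^2d\rho_1.$$

**Theorem 2.1.** *Let $\delta>0$. For some polynomial $g$, the weight $w=g(\hat\Sigma)s$ has $\lim\hat d^2/(2p)\ge R_{\rm lin}-\delta$. Every weight $w(\hat X,s)\ne0$ satisfies $\mathbb P(\hat d^2/(2p)\le R_{\rm lin}+\delta)\to1$. Moreover,*
$$\sup_{\lambda>0}R_{\gamma,\lambda}\le R_{\rm lin}\le\mathsf{SNR}/2,$$
*with equality on the right if and only if $\nu$ is a point mass.*

Varying the threshold, the frontier for linear detectors is therefore $\sqrt{E_0}+\sqrt{E_1}=\sqrt{R_{\rm lin}}$.

## 3 General decision statistics

Let $\bar\zeta:=\|S\|+1$. For $\psi=(f,g)\in\Psi:=C([0,\bar\zeta])^2$, consider
$$\hat T_\psi(x):=\tfrac12x^Tf(\hat\Sigma)x+s^Tg(\hat\Sigma)x,$$
with $f,g$ extended by constants. Put $J:=D^{-1}-f(S)$ and $y_j:=g(S)\mathbf s+jD^{-1}\mathbf s$. If $J$ is positive and invertible, the limiting log-moment generating function of $\hat T_\psi$ under $\mathcal H_j$ is
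$$\Lambda_j(\psi):=\tfrac12\big[\langle y_j,J^{-1}y_j\rangle-j\,\mathsf{SNR}-\tau(\log J)-\tau(\log D)\big].\tag{2}$$
Otherwise set $\Lambda_j(\psi):=+\infty$. For $0<t<1$, define
$$C(t):=\sup_{\psi\in\Psi}\big\{-(1-t)\Lambda_0(t\psi)-t\Lambda_1(-(1-t)\psi)\big\},\tag{3}$$
and let
$$\mathcal R:=\{(E_0,E_1)\in\mathbb R_+^2:\ (1-t)E_0+tE_1<C(t)\text{ for some }t\}.$$

**Theorem 3.1.** *Every pair in $\mathcal R$ is achieved by thresholding some $\hat T_\psi$. If $(E_0,E_1)\in\mathbb R_+^2\setminus\mathcal R$, then for every detector and every $\delta>0$,*
$$\mathbb P\big(P_{FA}\ge e^{-p(E_0+\delta)}\ \text{ or }\ P_{MD}\ge e^{-p(E_1+\delta)}\big)\ge e^{-o(p)}.\tag{4}$$
*Hence no pair strictly larger in both coordinates is achievable.*

**Theorem 3.2.** *Let $\Delta:=\mathsf{SNR}/2-R_{\rm lin}$. Then*
$$R_{\rm lin}\le\frac{C(t)}{t(1-t)}\le R_{\rm lin}+(1-2t)^2\Delta.\tag{5}$$
*The left inequality is strict unless $t=1/2$ or $\nu$ is a point mass. At $E_0=E_1=R_{\rm lin}/4$, the probability in (4) tends to one.*

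**Insights and properties.** The linear frontier consists of the points $(t^2R_{\rm lin},(1-t)^2R_{\rm lin})$. If $\nu$ is not a point mass, each such point with $t\in(0,1)\setminus\{1/2\}$ can be improved in both coordinates. The proof shows that adding a small multiple of $\|x\|^2$ to a nearly optimal linear statistic is enough.

**Multi-hypotheses setting.** Consider means $s_0=0,s_1,\dots,s_{M-1}$, with $M$ fixed, such that every nontrivial linear combination of $s_1,\dots,s_{M-1}$ satisfies A2. Allow the linear part $\sum_ls_l^Tg_l(\hat\Sigma)x$ in $\hat T_\psi$. Define $\mathcal R_{jk}$ as above from the limiting log-moment generating functions under classes $j$ and $k$.

**Corollary 3.3.** *Class-wise error exponents $(E_0,\dots,E_{M-1})$ are achievable if $(E_j,E_k)\in\mathcal R_{jk}$ for all $j<k$. Otherwise no vector strictly larger in every coordinate is achievable.*

## 4 Neyman–Pearson detection

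We now turn to the criterion of [1]. Define
$$R^\star:=\sup_{\psi\in\Psi}\big\{\tfrac12\tau(f(S)D)-\Lambda_1(\psi)\big\}.\tag{6}$$

**Theorem 4.1.** *For every $0\le R<R^\star$, some pair $(E_0,R)$ with $E_0>0$ is achievable. Conversely, if a detector has $\mathbb P(P_{FA}\le\alpha)\to1$ for some $\alpha\in(0,1)$, then*
$$\mathbb P\big(P_{MD}\ge e^{-p(R^\star+\delta)}\big)\to1\qquad\text{for every }\delta>0.$$

A detector may discard samples, so $R^\star$ is nonincreasing in $\gamma$ and has no multiple descent. The next result says how far the rates of [1] can be raised.

**Theorem 4.2.**

1. *If $\nu$ is not a point mass, then $R_{\rm lin}<R^\star<\mathsf{SNR}/2$. When such a signal is multiplied by a growing constant, $R_{\rm lin}/\mathsf{SNR}$ is unchanged, while $\mathsf{SNR}/2-R^\star=\Theta(\sqrt{\mathsf{SNR}})$.*
2. *For each $\gamma$,*
$$\sup_{H,\nu}\frac{R^\star}{\sup_\lambda R_{\gamma,\lambda}}=\sup_{H,\nu}\frac{R^\star}{R_{\rm lin}}=\begin{cases}1/(1-\gamma),&\gamma<1,\\+\infty,&\gamma\ge1.\end{cases}$$
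*Both suprema are approached by spectra with two atoms and $\nu\propto H$.*

In one family, a combination of the two statistics of [1] is optimal among all detectors.

**Proposition 4.3.** *Let $H$ be the law of the reciprocal of a Marchenko–Pastur variable with ratio $\beta\in(0,1)$, and let $\nu\propto H$. Put $\lambda:=\gamma/\beta$ and $c:=\beta\gamma/(\beta+\gamma)$. Then $R_{\rm lin}=R_{\gamma,\lambda}=(1-c)\mathsf{SNR}/2$, and*
$$R^\star=\frac12\max_{0<y<c}\Big\{(1-y)\mathsf{SNR}+\log\frac cy+\frac{1-c}c\log\frac{1-c}{1-y}-\frac{(c-y)^2}{c(1-c)y}\Big\}.$$
*With the maximizing $y$, an optimal statistic is $\big(s+\frac{c-y}{2y}x\big)^T(\hat\Sigma+\lambda I)^{-1}x$.*

For example, $\gamma=2$, $\beta=1/2$ and $\mathsf{SNR}=4.5$ give $y=1/4$, $R_{\rm lin}=1.35$ and $R^\star\approx1.568$. A known covariance would give $2.25$.

**Limitations.** The results require Gaussian data and no population outliers. The optimal filters depend on $(H,\nu)$, whose estimation we do not address. Our converse holds with probability tending to one at fixed false-alarm level and at the equal-error point. Elsewhere we prove (4), which does not exclude better exponents with a subexponential probability of failure over the training set.

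## 5 Conclusions

With a learned covariance, sums of linear and quadratic spectral statistics exhaust the achievable error exponents. Linear statistics suffice for balanced binary classification. Under a false-alarm constraint they generally do not, even when the signal is known exactly.

## References

[1] E. Chenchene, A. S. Baslamisli, P. Braca. Detection and classification in latent spaces: High-dimensional analysis and validation. arXiv preprint, 2026.

[2] I. S. Reed, J. D. Mallett, L. E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.*, 1974.

[3] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.*, 2018.

[4] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.

[5] B. D. Robinson, R. Malinas, A. O. Hero. High-dimensional covariance shrinkage for signal detection. arXiv:2103.11830.

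[6] P. Lolas. Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

[7] B. D. Robinson, V. Latimer. Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

[8] T. Stark, G. Köstenberger, N. Dörnemann. Beyond weak convergence of signed spectral measures. arXiv:2611.14836.

[9] T. Lu, G. J. Goodhill, H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

[10] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.

[11] E. J. Kelly. An adaptive detection algorithm. *IEEE Trans. Aerosp. Electron. Syst.*, 1986.

[12] N. Merhav. Optimal correlators and waveforms for mismatched detection. arXiv:2202.02760.

[13] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[14] D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.

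[15] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

[16] Z. Fan, Y. Sun, Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 2021; arXiv:1903.09592, Section 4.2.

[17] Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

[18] H. Shalaby, A. Papamarcou. Multiterminal detection with zero-rate data compression. *IEEE Trans. Inform. Theory*, 1992.

[19] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

# Supplementary Material

## A Preliminaries

### A.1 Notation

Let $\mathcal A$ be the norm closure of the real polynomials in $D,S$. Write $\mu_y$ for the spectral measure of $S$ at a vector $y$, and $F:=\mu_{\mathbf 1}$.

We have $S=D^{1/2}WD^{1/2}$ with $W:=(I+\sqrt\gamma\ell)(I+\sqrt\gamma\ell^*)$. On the span of the vectors $\ell^k\mathbf 1$, $W$ is the Jacobi matrix of the Marchenko–Pastur law. The space $\mathcal F$ is the free product of this span and $L^2(H)$. Thus $D$ and $W$ are free, and $\tau$ is a faithful trace on the von Neumann algebra they generate [14]. In particular, $\operatorname{spec}S=\operatorname{supp}F$, and $\mu_y\ll F$ for every $y$.

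### A.2 Random matrix theory

**Lemma A.1.** *Build $Y$ from $D,S$ by finitely many sums, products and continuous functions of self-adjoint elements. Build $Y_p$ from $\Sigma,\hat\Sigma$ in the same way. Then*
$$\|Y_p\|\to\|Y\|,\qquad p^{-1}\operatorname{tr}Y_p\to\tau(Y),\qquad p^{-1}s^TY_ps\to\langle\mathbf s,Y\mathbf s\rangle,$$
*and deviations of any fixed size have exponentially small probability.*

*Proof.* By uniform approximation it suffices to treat polynomials. Traces converge because a white Wishart matrix is asymptotically free from $\Sigma$ [15].

For norms we use the following theorem [16]. If deterministic matrices converge in normalized trace and in norm on all polynomials, the same holds after adjoining an independent GOE matrix, whose limit is a free semicircular element. By A1 and A3, this applies to $\Sigma^{1/2}\oplus0$ and $I_p\oplus0$ in dimension $p+n$. The off-diagonal GOE block supplies the Wishart matrix. Under a faithful trace, moments determine norms, so the limit is $\|Y\|$.

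By Wick's formula, $\mathbb EY_p$ is a polynomial in $\Sigma$ of bounded degree. Its coefficients are polynomials in $1/n$, $p/n$ and normalized traces of powers of $\Sigma$, so they converge to those of a polynomial $q$. On $\mathcal F$, $Y$ commutes with multiplication in the last tensor variable. Its compression to $L^2(H)$ is therefore a multiplication operator. The trace limits for $D^kY$ identify the multiplier as $q$. Hence $p^{-1}\mathbb E\,s^TY_ps\to\int q\,d\nu=\langle\mathbf s,Y\mathbf s\rangle$.

Finally, all three quantities are $O(p^{-1/2})$-Lipschitz functions of $Z=\Sigma^{-1/2}\hat X$ on $\{\|Z\|\le(2+\sqrt\gamma)\sqrt n\}$. The complement of this set is exponentially unlikely, so Gaussian concentration finishes the proof. ∎

**A factorization.** Write $e(\xi):=\xi/(\xi+\kappa)$. Equation (1) is equivalent to $\kappa+\gamma\int\xi e\,dH=\lambda+\gamma\int\xi\,dH$. For nonreal $\lambda$, its imaginary part gives the first bound below, and Cauchy–Schwarz gives the others:
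$$\gamma\int|e|^2dH\le1,\qquad \frac{|\lambda|}{1+\sqrt\gamma}\le|\kappa|\le|\lambda|+b(\gamma+\sqrt\gamma).\tag{7}$$
For $\lambda<0$, fix $\kappa$ as a limit point of $\kappa(\lambda+i\eta)$ as $\eta\downarrow0$. Fatou's lemma and weak convergence in $L^2(H)$ preserve (7) and (1).

On the complexification of $\mathcal F$, set
$$B:=D(I+\sqrt\gamma\ell),\qquad L_+y:=-\sqrt\gamma\,e\otimes y,\qquad L_-y:=-\sqrt\gamma\,\bar e\otimes y.$$
For continuous $h$,
$$L_\pm^*h(D)L_\pm=\gamma\int|e|^2h\,dH,\qquad L_-^*h(D)L_+=\gamma\int e^2h\,dH.\tag{8}$$
Expanding the products and using (1) gives
$$B+\kappa=(D+\kappa)(I-L_+),\quad B+\bar\kappa=(D+\bar\kappa)(I-L_-),\quad A^*A+\lambda=(I-L_-^*)(B+\kappa).\tag{9}$$

**Lemma A.2.** *Let $y,y'\in L^2(H)$ be real.*

1. *$\langle y',g(A^*A)y\rangle=\int\big(\int g\,dk_\xi\big)yy'\,dH$ for bounded Borel $g$.*
2. *$D^{1/2}$ maps the $S$-cyclic space of $y$ onto the $A^*A$-cyclic space of $D^{1/2}y$.*
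3. *For some $c>0$, $k_\xi(d\zeta)\ge c\,\zeta F(d\zeta)$ for all $\xi\in[a,b]$. If $y\ne0$, then $F\ll\mu_y$.*

*Proof.* For $\lambda>0$, we have $\|L_\pm\|^2\le1-\lambda/\kappa<1$ and $L_-^*y=0$. Thus (9) yields
$$(A^*A+\lambda)^{-1}y=(B+\kappa)^{-1}y=\sum_{k\ge0}L_+^k(D+\kappa)^{-1}y.$$
Only the first term has a component in $L^2(H)$, which proves part 1.

Use $A^*y=D^{1/2}y$ and $D^{1/2}A=B$ in the identity $\lambda(S+\lambda)^{-1}=I-A(A^*A+\lambda)^{-1}A^*$. This gives
$$\lambda D^{1/2}(S+\lambda)^{-1}y=\kappa(A^*A+\lambda)^{-1}D^{1/2}y,\tag{10}$$
and part 2 follows.

By part 1, $\zeta\mu_y(d\zeta)=\int\xi y^2k_\xi(d\zeta)\,dH$. For bounded nonreal $\lambda$, (7) gives
$$\Big|\operatorname{Im}\frac1{\xi+\kappa}\Big|\ge c'|\operatorname{Im}\kappa|,\qquad\Big|\operatorname{Im}\int e\,dH\Big|\le\frac{|\operatorname{Im}\kappa|}{a\gamma}.$$
Since $\int e\,dH$ is the transform of $\zeta F(d\zeta)$, Stieltjes inversion proves the domination. Hence $F\ll\mu_y$ away from zero. At zero, (10) gives $\mu_y(\{0\})=\lim_{\lambda\downarrow0}\int\frac\kappa{\xi+\kappa}y^2dH$. Whether this is positive does not depend on $y\neq0$. ∎

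### A.3 Narrow spectral windows

The converse rests on the fact that $\Sigma^{-1}$ is nearly scalar on each narrow spectral window of $\hat\Sigma$. Averaged overlaps were computed in [4], and overlaps of individual eigenvectors in [17]. We need a bound that holds for all vectors in the window at once.

**Lemma A.3.** *For every $\varepsilon>0$ there is $l>0$ with the following property. For each interval $I\subset[\varepsilon,\bar\zeta]$ of length at most $l$, there is $h_I\in\mathbb R$ such that, with probability tending to one,*
$$\|1_I(\hat\Sigma)(\Sigma^{-1}-h_I)1_I(\hat\Sigma)\|\le\varepsilon.$$

*Proof.* Fix $\zeta>0$ and take $\lambda=-\zeta$. Work in a Hilbert space ultrapower of $\mathcal F$. There (8) and (9) still hold, and sequences of approximate eigenvectors become eigenvectors. We show that $\langle u,D^{-1}u\rangle$ has the same value for all unit vectors with $Su=\zeta u$.

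Put $y:=D^{1/2}u$. Since $\langle y,D^{-1}y\rangle=1$ and $\langle u,D^{-1}u\rangle=\langle y,D^{-2}y\rangle$, it suffices to determine the spectral measure of $D$ at $y$ up to a scalar.

Let $w:=A^*u$ and $w_1:=(B+\kappa)w$. Then $Bw=\zeta y$ and $A^*Aw=\zeta w$, so $L_-^*w_1=w_1$ by (9). As $L_-$ is a contraction, also $L_-w_1=w_1$.

*Nonreal $\kappa$.* By (9), $(B+\bar\kappa)(B+\kappa)$ annihilates $w$, and hence $y$. So $y=y_++y_-$ with $(B+\kappa)y_+=0=(B+\bar\kappa)y_-$. Equivalently, $L_\pm y_\pm=y_\pm$. By (8),
$$\langle y_-,h(D)y_+\rangle=\Big(\gamma\int e^2h\,dH\Big)\langle y_-,y_+\rangle.$$
Since $e$ is nonreal, $\operatorname{Re}\gamma\int e^2dH<1$. Taking $h=1$ shows that all these cross terms vanish. The spectral measure is therefore proportional to $|e|^2dH$.

*Real $\kappa$.* Write $L:=L_\pm$, $r^2:=\gamma\int e^2dH\le1$ and $w_0:=(I-L)w$. Then $(D+\kappa)w_0=w_1=Lw_1$. The functions $\xi(\xi+\kappa)/((\xi+\kappa)^2+\eta)$ tend to $e$ in $L^2(H)$, so
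$$L^*w_0=-\sqrt\gamma\,\lim_{\eta\downarrow0}\ \ell^*\frac{D}{(D+\kappa)^2+\eta}Lw_1$$
is a scalar multiple of $w_1$. It is also orthogonal to $w_1$, because $\langle w_1,L^*w_0\rangle=\langle w_1,(I-L)w\rangle=0$. Hence $L^*w_0=0$, and $w=w_0+Lw$ gives $\|w_0\|^2=(1-r^2)\|w\|^2$.

If $r=1$, then $w_0=0$ and so $w_1=0$. If $r<1$, then $w_1=Lw_1$ again forces $w_1=0$. Thus $Dw_0=-\kappa w_0$ and $\zeta y=-\kappa w$. By (8), the spectral measure is proportional to $(1-r^2)\delta_{-\kappa}+\gamma e^2dH$.

*Conclusion.* Over unit vectors in $\operatorname{ran}1_{I'}(S)$, the oscillation of $\langle u,D^{-1}u\rangle$ tends to zero with $|I'|$, uniformly over intervals $I'\subset[\varepsilon/2,\bar\zeta+1]$. Otherwise a sequence of intervals shrinking to a point would contradict what we just proved. Choose $I'$ slightly larger than $I$ and a continuous $q$ with $1_I\le q\le1_{I'}$. Now apply Lemma A.1 to $q(S)(D^{-1}-h_I)q(S)$. ∎

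## B Missing proofs of Section 2

*Proof of Theorem 2.1.* Let $\mathcal K$ be the $S$-cyclic space of $\mathbf s$. By Lemma A.2,
$$\min_{w\in\mathcal K}\|D^{-1/2}\mathbf s-D^{1/2}w\|^2=\min_g\iint(1-\xi g(\zeta))^2k_\xi(d\zeta)\frac{\nu(d\xi)}\xi=\mathsf{SNR}-2R_{\rm lin},\tag{11}$$
the minimizer being $g=d\rho_0/d\rho_1$. Let $w_*$ minimize the left side, and put $v:=\mathbf s-Dw_*$. The normal equations give
$$v\perp\mathcal K,\qquad\langle w_*,\mathbf s\rangle=\langle w_*,Dw_*\rangle=2R_{\rm lin},\qquad\langle v,D^{-1}v\rangle=\langle v,D^{-1}\mathbf s\rangle=2\Delta.\tag{12}$$
Approximate $w_*$ by $g(S)\mathbf s$ with $g$ a polynomial. Lemma A.1 then proves the first assertion.

The minimum (11) vanishes exactly when some $g$ equals $1/\xi$ $k_\xi$-almost everywhere, for $\nu$-almost every $\xi$. The measures $k_\xi$ dominate a common nonzero measure, so this happens exactly when $\nu$ is a point mass.

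Given any weight $w$, choose its sign so that $w^Ts\ge0$ and threshold at $w^Ts/2$. Both errors are then at most $e^{-\hat d^2/8}$. The last assertion of Theorem 3.2 gives the bound on $\hat d$, and in particular $R_{\gamma,\lambda}\le R_{\rm lin}$. The proof of Theorem 3.2 does not use this bound. ∎

## C Missing proofs of Section 3

### C.1 Achievability and duality

A *profile* is a pair $Q=(m,V)$ with $m\in\overline{\mathcal A\mathbf s}$ and $V\in\mathcal A$ positive and invertible. It stands for a Gaussian law with mean $m$ and covariance $V$. Its *type* and *costs* are
$$\theta_Q(\psi):=\tfrac12\tau(f(S)V)+\tfrac12\langle m,f(S)m\rangle+\langle g(S)\mathbf s,m\rangle,$$
$$K_j(Q):=\tfrac12\big[\tau(D^{-1}V)-1-\tau(\log V)+\tau(\log D)+\langle m-j\mathbf s,D^{-1}(m-j\mathbf s)\rangle\big]\ge0.$$
Complete the square in $m$, and use $\tau(JV)-1\ge\tau(\log J)+\tau(\log V)$. This gives
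$$\theta_Q(\psi)-K_j(Q)\le\Lambda_j(\psi).\tag{13}$$
When $\Lambda_j(\psi)$ is finite, equality holds at the *tilted profile* $(J^{-1}y_j,J^{-1})$. Its type is therefore the derivative of $\Lambda_j$ at $\psi$. We call $\theta_\circ:=\theta_{(0,D)}$ the null type.

*Achievability in Theorem 3.1.* By Gaussian integration and Lemma A.1, $p^{-1}\log\int e^{\hat T_\psi}dN_j\to\Lambda_j(\psi)$ whenever the limit is finite. Fixed deviations are exponentially unlikely. For the rule $\hat T_\psi>pu$, Chernoff's bound gives the exponents
$$tu-\Lambda_0(t\psi)\qquad\text{and}\qquad-(1-t)u-\Lambda_1(-(1-t)\psi).$$
Their average with weights $(1-t,t)$ is the objective in (3). If $(E_0,E_1)\in\mathcal R$, we can therefore choose $t,\psi,u$ so that they exceed $E_0$ and $E_1$.

The limits are the same with estimated means. Indeed, $\|\hat s-s\|>\varepsilon\sqrt p$ is exponentially unlikely, and centering removes only $O(1)$ Wishart degrees of freedom. ∎

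Call $\theta$ a *common type of cost $(E_0,E_1)$* if, for each $j=0,1$, it is the pointwise limit of the types of a sequence of profiles with $\limsup K_j\le E_j$. Such a functional has the form
$$\theta(f,g)=\tfrac12\int f\,d\mu+\int g\,d\chi,$$
where $\mu\ge0$ is carried by $\operatorname{supp}F$ and $(\int g\,d\chi)^2\le\|\mathbf s\|^2\int g^2d\mu$.

**Lemma C.1.** *If $(E_0,E_1)\in\mathbb R_+^2\setminus\mathcal R$, there is a common type of cost $(E_0,E_1)$.*

*Proof.* Give $\Psi^*$ the weak-* topology. Let $\mathcal Z\subset\Psi^*\times\mathbb R^2$ be the closure of
$$\{(\theta_{Q_1}-\theta_{Q_0},c_0,c_1):\ c_j\ge K_j(Q_j)\}.$$

We first show that $\mathcal Z$ is convex. Given profiles $(m,V)$ and $(m',V')$, put $y:=(m-m')/2$. On self-adjoint elements of $\mathcal A$, the functional $\langle y,\cdot\,y\rangle$ is a weak-* limit of functionals $\tau(V''\cdot)$ with $V''\ge0$. This follows from Hahn–Banach: if $\tau(V''Y)\ge0$ for all $V''\ge0$, then taking $V''=Y_-$ and using faithfulness gives $Y\ge0$. The profiles
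$$\big(\tfrac12(m+m'),\ \tfrac12(V+V')+V''\big)$$
thus approach the average type. Since $\tau\circ\log$ is increasing and concave, their limiting costs are at most the average costs. So $\mathcal Z$ is convex.

Suppose $(0,E_0,E_1)\notin\mathcal Z$, and separate this point strictly from $\mathcal Z$. The coefficients of $c_0,c_1$ are nonnegative. Since $c_j\ge0$, we may perturb them to be positive. After normalizing, there are $t,\psi$ and $\eta>0$ such that, for all $Q_0,Q_1$,
$$t(1-t)(\theta_{Q_1}-\theta_{Q_0})(\psi)+(1-t)K_0(Q_0)+tK_1(Q_1)\ge(1-t)E_0+tE_1+\eta.$$
With $\tilde\Lambda_j:=\sup_Q(\theta_Q-K_j(Q))$, this reads
$$-(1-t)\tilde\Lambda_0(t\psi)-t\tilde\Lambda_1(-(1-t)\psi)\ge(1-t)E_0+tE_1+\eta.$$

If $\tilde\Lambda_j(\psi')$ is finite, the corresponding $J$ is nonnegative, as one sees by taking $V=D+uJ_-$ with $u\to\infty$. For $0<\omega<1$, $\Lambda_j(\omega\psi')$ is then finite, and it is at most $\omega\tilde\Lambda_j(\psi')$ because $K_j\ge0$. Letting $\omega\uparrow1$ shows $(E_0,E_1)\in\mathcal R$, a contradiction.

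So $(0,E_0,E_1)\in\mathcal Z$. Bounded costs bound $\tau(V)+\|m\|^2$, and hence the types. Since $\Psi$ is separable, weak-* compactness gives the required sequences. ∎

### C.2 The converse

The idea is that no detector can make much use of the direction of $x$ inside a narrow spectral window. The last step adapts the blowing-up argument of zero-rate testing [18].

**Proposition C.2.** *Let $\theta$ be a common type of cost $(E_0,E_1)$, with measures $\mu,\chi$. Fix a detector and $\delta>0$. Let $\mathcal B_j$ be the event that its error under $\mathcal H_j$ is at least $e^{-p(E_j+\delta)}$.*

- *(a) $\mathbb P(\mathcal B_0\cup\mathcal B_1)\ge e^{-o(p)}$.*
- *(b) If $\mu\ll F$, then $\mathbb P(\mathcal B_0\cup\mathcal B_1)\to1$.*
- *(c) If $\theta=\theta_\circ$ and $\mathbb P(P_{FA}\le\alpha)\to1$ for some $\alpha\in(0,1)$, then $\mathbb P(\mathcal B_1)\to1$.*

*Proof.* We choose small constants in the order $\sigma,\varepsilon,\eta$, and put $r:=\sigma^{3/2}$. The constants $C_1,C_2$ do not depend on these choices.

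*Step 1: a set that both hypotheses can reach.* Partition $[0,\bar\zeta]$ into finitely many intervals $I_i$ whose interior endpoints are not atoms of $\mu+F$. Take $I_0\ni0$ of length between $\varepsilon$ and $2\varepsilon$, and the others short enough for Lemma A.3. Let $P_i:=1_{I_i}(\hat\Sigma)$ and
$$\mathcal T:=\{x:\ |p^{-1}x^TP_ix-\mu(I_i)|\le\eta,\ \ |p^{-1}s^TP_ix-\chi(I_i)|\le\eta\ \text{ for all }i\}.$$
We claim that, with probability tending to one,
$$N_j(\mathcal T)\ge e^{-p(E_j+\delta/2)},\qquad j=0,1.\tag{14}$$

Choose continuous $f_i,f_i'$ with $|1_{I_i}-f_i|\le f_i'\le1$ and $\int f_i'd\mu$ small. Replacing $P_i$ by $f_i(\hat\Sigma)$ changes $x^TP_ix$ by at most $x^Tf_i'(\hat\Sigma)x$. It changes $s^TP_ix$ by at most $\|s\|(x^Tf_i'(\hat\Sigma)x)^{1/2}$. Hence $x\in\mathcal T$ whenever $\hat T_\psi(x)/p$ is close enough to $\theta(\psi)$ for finitely many $\psi$.

Take a profile $Q$ whose type is this close to $\theta$ and with $K_j(Q)<E_j+\delta/4$. By continuity we may assume $m=q_1(D,S)\mathbf s$ and $V=q_2(D,S)$, with $q_1,q_2$ polynomials and $q_2$ symmetric. Let $Q_p:=\mathcal N(q_1(\Sigma,\hat\Sigma)s,q_2(\Sigma,\hat\Sigma))$. By Lemma A.1, $p^{-1}\mathrm{KL}(Q_p\|N_j)\to K_j(Q)$. Under $Q_p$, each $\hat T_\psi/p$ has mean tending to $\theta_Q(\psi)$ and variance $O(1/p)$, so $Q_p(\mathcal T)\to1$. The data-processing inequality
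$$Q_p(\mathcal T)\log\frac1{N_j(\mathcal T)}\le\mathrm{KL}(Q_p\|N_j)+\log2$$
proves (14).

Let $\mathcal E$ be the event on which:

- (14) holds, and so does the bound of Lemma A.3 for every $i\ge1$;
- $\|\hat\Sigma\|\le\bar\zeta$;
- $p^{-1}\operatorname{tr}P_i$ and $p^{-1}\|P_is\|^2$ are within $\eta$ of $F(I_i)$ and $\mu_{\mathbf s}(I_i)$.

Then $\mathbb P(\mathcal E)\to1$. From now on we condition on the data $(\hat X,s)$, which determine $\mathcal T$ and the detector. Discarding data of vanishing probability, we may assume that $\mathcal E$ has posterior probability $1-o(1)$. Let $\Pi$ be the posterior of $\Sigma$ conditioned on $\mathcal E$, and set
$$\bar N_j:=\int N_j(\,\cdot\mid\mathcal T)\,\Pi(d\Sigma).$$

*Step 2: approximate symmetry.* Let $\mathcal V_i:=\operatorname{ran}P_i\cap s^\perp$ and $\mathcal G:=\prod_iO(\mathcal V_i)$, acting trivially on the orthogonal complement of $\bigoplus_i\mathcal V_i$. This group fixes $s$ and commutes with every $P_i$. So $\mathcal T$ is a union of orbits, and conjugating $\Sigma$ by $\mathcal G$ preserves $\mathcal E$ and $N_j(\mathcal T)$. The law of $\Sigma$ given $s$ is also $\mathcal G$-invariant. Relative to it, $\Pi$ has density proportional to $1_{\mathcal E}\exp(-\frac n2\operatorname{tr}\Sigma^{-1}\hat\Sigma)$.

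Any two points of an orbit are related by some $U\in\mathcal G$ made of at most one reflection in each $\mathcal V_i$. The matrix $U\hat\Sigma U-\hat\Sigma$ is block diagonal. Its $i$th block has trace zero, rank at most two and norm at most $|I_i|$. With $h_{I_0}:=0$, on $\mathcal E$ we obtain
$$|\operatorname{tr}\Sigma^{-1}(U\hat\Sigma U-\hat\Sigma)|\le2\sum_i|I_i|\,\|P_i(\Sigma^{-1}-h_{I_i})P_i\|\le(4/a+2\bar\zeta)\varepsilon.$$
The substitution $\Sigma\mapsto U\Sigma U$ now shows that the density of $\bar N_j$ varies by a factor at most $e^{C_1\varepsilon p}$ on each orbit. Write $\pi_{\mathcal O}$ for the uniform measure on an orbit. For every Borel set $E$,
$$e^{-C_1\varepsilon p}\inf_{\mathcal O\subset\mathcal T}\pi_{\mathcal O}(E)\le\bar N_j(E)\le e^{C_1\varepsilon p}\sup_{\mathcal O\subset\mathcal T}\pi_{\mathcal O}(E).\tag{15}$$

*Step 3: the orbits in $\mathcal T$ are close.* If $F(I_i)=0$, then $\mu(I_i)=0$, so $\|P_ix\|^2\le\eta p$ on $\mathcal T$. If $F(I_i)>0$, then $\mu_{\mathbf s}(I_i)>0$ by Lemma A.2. The constraints then determine the component of $x/\sqrt p$ along $P_is$, and the length of its component in $\mathcal V_i$, up to errors that vanish with $\eta$.

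For small $\eta$, any two orbits in $\mathcal T$ thus contain points within distance $r\sqrt p/4$. Applying one Haar element of $\mathcal G$ to both points couples the uniform measures within that distance.

*Step 4: smoothing the detector.* Put $\phi_1:=\phi$ and $\phi_0:=1-\phi$. Fix $\beta\in(0,1/2]$ and let $z\sim\mathcal N(0,I)$. Define
$$\mathcal U_k:=\{x:\ \mathbb E_z\phi_k(x+\sigma z)\ge\beta\},\qquad k=0,1.$$
These two sets cover $\mathbb R^p$. Write $\mathcal U_k^{u}$ for the closed $u\sqrt p$-neighborhood of $\mathcal U_k$.

For $x\in\mathcal U_k^r$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb E_z\phi_k(x+\sigma z)\ge\beta^2e^{-r^2p/\sigma^2}=\beta^2e^{-\sigma p}.$$
Restricting to $\|z\|\le3\sqrt p$ loses at most $e^{-2p}$. At a point $y$, the density of $\mathcal N(js,\Sigma+\sigma^2I)$ is at most $\exp(\sigma^2\|y-js\|^2/(2a^2))$ times that of $N_j$. The set $\mathcal T$ lies in the ball of squared radius $(\mu(\mathbb R)+1)p$. Therefore, for large $p$,
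$$\int\phi_k\,dN_j\ge e^{-C_2\sigma p}N_j(\mathcal T\cap\mathcal U_k^r).$$
Take $\sigma$ with $C_2\sigma\le\delta/4$. By (14), on $\mathcal E$,
$$N_j(\mathcal U_{1-j}^r\mid\mathcal T)\ge e^{-\delta p/4}\quad\Longrightarrow\quad\mathcal B_j.\tag{16}$$

*Step 5: proof of (a).* Some $\mathcal U_k$ covers half of a given orbit in $\mathcal T$. By Step 3, $\mathcal U_k^r$ covers half of every orbit in $\mathcal T$. With $j=1-k$, (15) gives $\bar N_j(\mathcal U_k^r)\ge\frac12e^{-C_1\varepsilon p}$. So with $\Pi$-probability at least $\frac14e^{-C_1\varepsilon p}$, we have $N_j(\mathcal U_k^r\mid\mathcal T)\ge\frac14e^{-C_1\varepsilon p}$. Since $\varepsilon$ is arbitrarily small, (16) proves (a).

*Step 6: proof of (b) and (c).* Suppose $\mu\ll F$. Before choosing $\varepsilon$, fix $\omega$ so large that $F(E)\le\mu(\mathbb R)/\omega$ implies $\mu(E)\le r^2/200$. Call $i$ *heavy* if $\mu(I_i)\ge\omega F(I_i)$. For small $\eta$, the heavy blocks carry squared length at most $r^2p/100$ on $\mathcal T$. They contribute at most $r\sqrt p/5$ to distances within an orbit.

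Every other block contributes to the orbit a point, or a sphere of dimension at least $pF(I_i)/2$ and squared radius at most $p\omega F(I_i)$. The product of these spheres has Ricci curvature at least $1/(3\omega)$. On such a manifold, two sets at distance $u$ have measures whose product is at most $e^{-u^2/(12\omega)}$ [19]. Hence two subsets of an orbit at distance at least $r\sqrt p/2$ have measures whose product is at most $e^{-2cp}$. Here $c=c(r,\omega)>0$ does not depend on the partition. Choose $\varepsilon$ with $C_1\varepsilon<c/2$.

Suppose that
$$\pi_{\mathcal O}(\mathcal U_k^{r/4})\ge e^{-cp}\quad\text{for some orbit }\mathcal O\subset\mathcal T.\tag{17}$$
Then $\mathcal U_k^{3r/4}$ misses at most a fraction $e^{-cp}$ of that orbit. By Step 3, $\mathcal U_k^r$ misses at most that fraction of every orbit in $\mathcal T$. By (15), $\bar N_{1-k}(\mathcal U_k^r)\ge1-e^{-cp/2}$. By (16), $\mathcal B_{1-k}$ then has posterior probability $1-o(1)$. Condition (17) always holds for some $k$, which proves (b).

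In case (c) we have $\mu\le bF$, and we must verify (17) for $k=0$. Take $\beta=(1-\alpha)/2$. Note that $N_0=\mathcal N(0,\Sigma-\sigma^2I)*\mathcal N(0,\sigma^2I)$. So if $P_{FA}\le\alpha$, the vector $(\Sigma-\sigma^2I)^{1/2}z$ lies in $\mathcal U_0$ with probability at least $\beta$. Its distance from $\Sigma^{1/2}z$ is at most $\sigma^2\|z\|/\sqrt a$. For small $\sigma$, this is below $r\sqrt p/4$ with probability $1-o(1)$. Thus $N_0(\mathcal U_0^{r/4})\ge\beta-o(1)$.

Because $\theta=\theta_\circ$, we also have $N_0(\mathcal T)\to1$ in probability. Hence $\bar N_0(\mathcal U_0^{r/4})\ge\beta/2$ for data of probability $1-o(1)$, and (15) gives (17). ∎

Lemma C.1 and part (a) complete the proof of Theorem 3.1.

### C.3 Consequences

*Proof of Theorem 3.2.* Put $\beta:=2t(1-t)$. Since $v\perp\mathcal K$, the profiles $Q_0=(t\mathbf s-\beta v,D)$ and $Q_1=(t\mathbf s+\beta v,D)$ have the same type. By (12),
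$$K_0(Q_0)=t^2[R_{\rm lin}+(1-2t)^2\Delta],\qquad K_1(Q_1)=(1-t)^2[R_{\rm lin}+(1-2t)^2\Delta].$$
Inequality (13) gives $C(t)\le(1-t)K_0(Q_0)+tK_1(Q_1)$, which is the upper bound in (5). At $t=1/2$ we have a common type of cost $(R_{\rm lin}/4,R_{\rm lin}/4)$. It is the type of a profile, so $\mu\ll F$ and Proposition C.2(b) applies.

The objective in (3) depends continuously on $w=g(S)\mathbf s$, so we may allow any $w\in\mathcal K$. At $f=0$ and $w=w_*$ it equals $t(1-t)R_{\rm lin}$. There the tilted profiles have covariance $D$ and means
$$m_0=t\mathbf s-tv,\qquad m_1=t\mathbf s+(1-t)v.$$
The derivative of the objective in the direction $f\equiv1$ is therefore
$$\tfrac12t(1-t)(\|m_1\|^2-\|m_0\|^2)=\tfrac12t(1-t)(1-2t)\|v\|^2.$$
This is nonzero unless $t=1/2$ or $v=0$. By Appendix B, $v=0$ exactly when $\nu$ is a point mass. ∎

*Proof of Corollary 3.3.* By polarization, the joint spectral measures of the means converge to a matrix-valued measure $\Gamma\,dH$ with $\Gamma\succeq0$. Represent $s_l$ by the $l$th column of $\Gamma^{1/2}$ in $\mathcal F^{M-1}$, where $D$ and $S$ act coordinatewise. Section C.1 is unchanged, except that a type has one measure $\chi_l$ for each mean.

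In Section C.2, constrain every $s_l^TP_ix$ in $\mathcal T$, and take $\mathcal V_i$ orthogonal to all the means. Step 3 then needs the limiting Gram matrix of the vectors $P_is_l/\sqrt p$ to be nonsingular when $F(I_i)>0$. This follows from Lemma A.2(3), applied to a nonzero coordinate of each nontrivial linear combination. The other steps are unchanged, so Theorem 3.1 holds for every pair of classes.

For achievability, run all pairwise tests and output the class that wins all of its tests, if there is one. A union bound gives the exponents. For the converse, a classifier $\hat k$ induces the test "$\hat k=j$ or not" between classes $j$ and $k$, with no larger errors. ∎

## D Missing proofs of Section 4

*Proof of Theorem 4.1.* By (13), $\Lambda_0(t\psi)\ge t\theta_\circ(\psi)$, so $C(t)/t\le R^\star$. Letting $t\downarrow0$ with $\psi$ fixed gives $\sup_tC(t)/t=R^\star$. Thus $(0,R)\in\mathcal R$ exactly when $R<R^\star$. Since $\mathcal R$ is relatively open, achievability follows from Theorem 3.1.

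Lemma C.1 gives a common type $\theta$ of cost $(0,R^\star)$. By (13), $\theta\le\Lambda_0$. Hence $\theta$ is the derivative of $\Lambda_0$ at zero, which is $\theta_\circ$. Proposition C.2(c) gives the converse. ∎

*Proof of Theorem 4.2, part 1.* At $f=0$ and $g(S)\mathbf s=-w_*$, the objective in (6) equals $R_{\rm lin}$, and the tilted profile is $(v,D)$. The derivative in the direction $f\equiv-1$ is $\|v\|^2/2>0$. So $R^\star>R_{\rm lin}$.

Let $E:=\{d\mu_v/dF\le\omega\}$, $v':=1_E(S)v$ and $q:=1_E\,d\mu_v/dF$. For large $\omega$, (12) gives $\langle v',D^{-1}\mathbf s\rangle>0$. For small $\beta>0$, the pair $Q=(\beta v',D-\beta^2q(S))$ has the null type. The derivation of (13) applies to it unchanged, so
$$R^\star\le K_1(Q)=\mathsf{SNR}/2-\beta\langle v',D^{-1}\mathbf s\rangle+O(\beta^2)<\mathsf{SNR}/2.$$
Keeping $Q$ fixed while scaling $\mathbf s$ shows that the deficit is at least of order $\sqrt{\mathsf{SNR}}$.

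For the reverse bound, accept $\mathcal H_0$ when $\|x\|^2\le(b+\varepsilon)p$. Then $P_{FA}\to0$, and every accepted $x$ has $s^T\Sigma^{-1}x\le\big(s^T\Sigma^{-1}s\,(b+\varepsilon)p/a\big)^{1/2}$. The Gaussian tail bound and Theorem 4.1 give
$$R^\star\ge\tfrac12\big(\sqrt{\mathsf{SNR}}-\sqrt{b/a}\big)_+^2.\tag{18}$$

*Part 2.* We always have $R^\star\le\mathsf{SNR}/2$, by (5). For $\gamma<1$, [1, Appendix B] shows that $R_{\gamma,\lambda}\to(1-\gamma)\mathsf{SNR}/2$ as $\lambda\downarrow0$. This proves the upper bounds. By (18) and scaling, it remains to make $2R_{\rm lin}/\mathsf{SNR}$ approach $(1-\gamma)_+$.

Take $\nu=H=\varepsilon\delta_1+(1-\varepsilon)\delta_b$ and let $b\to\infty$, so that $\mathsf{SNR}\to\varepsilon$. The minimizer in (11) satisfies
$$\mathsf{SNR}-2R_{\rm lin}=\varepsilon\int(1-g)^2dk_1+\frac{1-\varepsilon}b\int(1-bg)^2dk_b\le1.$$
Hence $\|g\|_{L^2(k_b)}\to0$.

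Fix $\delta\in(0,1)$. By (7), for large $b$ and nonreal $\lambda$ with $|\lambda|\ge\delta^3b$, we have $|b+\kappa|\le C_\delta|1+\kappa|$, with $C_\delta$ independent of $b$. Stieltjes inversion gives $k_1\le C_\delta^2k_b$ on $E:=(\delta^3b,\infty)$. Consequently
$$\mathsf{SNR}-2R_{\rm lin}\ge\varepsilon k_1(E)-o(1).$$
At $\lambda=\delta^2b$,
$$k_1(E)+\delta\ge\int\frac{\zeta\,k_1(d\zeta)}{\zeta+\lambda}\ge1-\frac\lambda\kappa=\gamma\int\frac{\xi\,dH}{\xi+\kappa}.$$
The right side is at least $1-\delta$ if $\kappa\ge\delta b$, and at least $\gamma(1-\varepsilon)/(1+\delta)$ otherwise. Let $b\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$. ∎

*Proof of Proposition 4.3.* Realize $H$ by taking $\Sigma^{-1}$ Wishart with $N$ degrees of freedom and mean $I$, where $p/N\to\beta$. By Wishart conjugacy, given $\hat X$, $\Sigma^{-1}$ is Wishart with $N+n$ degrees of freedom and scale $(NI+n\hat\Sigma)^{-1}$. Put $G:=(S+\lambda)/(1+\lambda)$. By asymptotic freeness [15], $Y:=G^{1/2}D^{-1}G^{1/2}$ is free from $S$ and Marchenko–Pastur with ratio $c$.

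Take $f(S)=-c_1G^{-1}$ and $g(S)=-c_2G^{-1}$, with $c_1\ge0$. Since $\mathbf s$ is a multiple of $\mathbf 1$, freeness shows that twice the objective in (6) is
$$\tau\log(1+c_1Y^{-1})-\frac{c_1}{1-c}+\mathsf{SNR}\Big(1-\tau\frac{(Y-c_2)^2}{Y+c_1}\Big).\tag{19}$$
Parametrize $c_1=(1-y)(c-y)/y$ with $y\in(0,c]$. The Marchenko–Pastur equation gives $\tau((Y+c_1)^{-1})=y/(c(1-y))$. Integrating in $c_1$,
$$\tau\log(1+c_1Y^{-1})=\log\frac cy+\frac{1-c}c\log\frac{1-c}{1-y}+\frac{c-y}c.$$
The best $c_2$ is $1-y$. For this value, $q:=(Y-c_2)(Y+c_1)^{-1}$ has trace zero, and the last term of (19) is $(1-y)\mathsf{SNR}$. So (19) is the expression in the statement. It tends to $-\infty$ as $y\downarrow0$ and has derivative $-\mathsf{SNR}$ at $y=c$. Its maximum is therefore interior.

It remains to show that no other $\psi$ does better. The tilted profile is
$$Q=\big(G^{1/2}qG^{-1/2}\mathbf s,\ G^{1/2}(Y+c_1)^{-1}G^{1/2}\big).$$
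By freeness and $\tau(q)=0$, both $\theta_Q$ and $\theta_\circ$ are scalar multiples of $(f,g)\mapsto\tau(f(S)G)$. Stationarity in $c_1$ makes the two scalars equal, so $\theta_Q=\theta_\circ$. By (13), every $\psi$ has objective at most $K_1(Q)$, and our choice attains it. The statistic $-\hat T_\psi$ is a positive multiple of the one stated.

Finally, at $y=c$ the tilted mean $\mathbf s-(1-c)DG^{-1}\mathbf s$ is orthogonal to $\mathcal K$, again because $\tau(q)=0$. Hence $w_*=(1-c)G^{-1}\mathbf s$, and $R_{\rm lin}=R_{\gamma,\lambda}=(1-c)\mathsf{SNR}/2$. ∎
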